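# A Short Proof of the Projection Theorems for Power-Law Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen and Kumar showed that the Basu et al., Jones et al. and generalized Hellinger estimating equations become moment equations on three power-law families. We derive all three results from one observation: a normalizing factor drops out of a difference, or a ratio, of two means. The proof needs no passage from one family to another, and it shows that one hypothesis of the Hellinger case is redundant. We also show that the further reduction to the canonical equations can fail for regular families. It holds under a rank condition, which we verify for Student and Cauchy distributions.

## I. Introduction

Minimum divergence estimation fits a model by choosing the member closest to the data. Relative entropy leads to maximum likelihood, while divergences built from powers of densities can give estimators that are less sensitive to outliers. Three such divergences concern us here. Fix $\alpha>0$ with $\alpha\ne1$, and let $p,q$ be densities on $\mathbb S\subseteq\mathbb R^d$. All integrals are over $\mathbb S$, against Lebesgue or counting measure.

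(a) The Basu et al. divergence is
$$B_\alpha(p,q)=\frac{\alpha}{1-\alpha}\int pq^{\alpha-1}-\frac1{1-\alpha}\int p^\alpha+\int q^\alpha .$$

(b) The Jones et al. divergence is
$$\mathscr I_\alpha(p,q)=\frac{\alpha}{1-\alpha}\ln\int pq^{\alpha-1}-\frac1{1-\alpha}\ln\int p^\alpha+\ln\int q^\alpha .$$

(c) The Hellinger divergence is
$$D_\alpha(p,q)=\frac1{\alpha-1}\Big(\int p^\alpha q^{1-\alpha}-1\Big).$$

Consider a model $\{p_\theta:\theta\in\Theta\}$ with common support $\mathbb S$, where $\Theta\subseteq\mathbb R^k$ is open, and write $s(x;\theta)=\nabla_\theta\ln p_\theta(x)$ for its score. Let $X_1,\dots,X_n\in\mathbb S$ be a sample with empirical measure $p_n$. Let $\widetilde p_n$ be $p_n$ in the discrete case and a density estimate on $\mathbb S$ in the continuous case. The estimating equations attached to the three divergences [2], [10], [1] are, in order,

$$\frac1n\sum_{j=1}^n p_\theta(X_j)^{\alpha-1}s(X_j;\theta)=\int p_\theta^\alpha\,s(\cdot\,;\theta),\tag{1}$$

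$$\frac{\sum_{j} p_\theta(X_j)^{\alpha-1}s(X_j;\theta)}{\sum_{j} p_\theta(X_j)^{\alpha-1}}=\frac{\int p_\theta^\alpha\,s(\cdot\,;\theta)}{\int p_\theta^\alpha},\tag{2}$$

$$\int \widetilde p_n^{\,\alpha}\,p_\theta^{1-\alpha}\,s(\cdot\,;\theta)=0.\tag{3}$$

Their solutions are the Basu et al., Jones et al. and generalized Hellinger estimators.

A projection theorem replaces such an equation, on a suitable model, by a relation between model means and sample means. The classical instance is maximum likelihood on an exponential family [4]. Csiszár and Matúš [3] treated Bregman divergences, which include $B_\alpha$. On finite alphabets, Kumar and Sundaresan [13] treated $\mathscr I_\alpha$, and Kumar and Sason [12] treated $D_\alpha$. These works rest on Pythagorean relations. Gayen and Kumar worked directly from (1)–(3), first for canonical families on finite alphabets [6] and then for general families with common support [7, Theorem 10]. That last theorem is our subject.

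In [7], equations (1) and (2) are handled by differentiating the density and substituting. Equation (3) takes three further steps:

- a bijection between two power-law families, extending a result of Karthik and Sundaresan [11] (Lemma 7 of [7]);
- a transformation of (3) into an equation of type (2) of order $1/\alpha$, through the score of the escort family (Lemma 8);
- the resulting equivalence of the two estimation problems (Corollary 9).

For canonical families with a constant reference function, Wong and Zhang [14] and Guilmeau, Chouzenoux and Elvira [9] later related the Rényi divergence, a monotone function of $D_\alpha$, to escort means through a generalized convex duality. A projection theorem for a class of divergences based on M-estimation appears in [8]. We have not been able to consult that paper, so our comparison does not cover it.

This note contributes the following.

1. We prove all three parts of [7, Theorem 10] by one argument, with no auxiliary lemma.
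2. We remove the hypothesis $\int\nabla p_\theta=0$ from the Hellinger part.
3. We obtain the canonical equations under a rank condition. An example shows that regularity, the hypothesis of [7, Corollary 11], is not enough.

Section II fixes the definitions and Section III contains the proofs. Section IV treats Student and Cauchy distributions, and Section V concludes.

## II. The power-law families: definitions and notation

The following families are those of [7], in the case where the support does not depend on the parameter.

**Definition 1.** Let $h:\mathbb S\to\mathbb R$ and $f:\mathbb S\to\mathbb R^m$ be measurable, let $w:\Theta\to\mathbb R^m$ be differentiable, and put
$$u_\theta=h+w(\theta)^\top f .$$
A family of probability densities $\{p_\theta\}$ on $\mathbb S$ is

(a) a $\mathbb B^{(\alpha)}$-family if $p_\theta=[u_\theta+F(\theta)]^{1/(\alpha-1)}$;

(b) an $\mathbb M^{(\alpha)}$-family if $p_\theta=Z(\theta)\,u_\theta^{1/(\alpha-1)}$;

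(c) an $\mathscr E^{(\alpha)}$-family if $p_\theta=Z(\theta)\,u_\theta^{1/(1-\alpha)}$.

The base of each power is positive on $\mathbb S$, and the normalizing factors $F$ and $Z$ are differentiable.

The family is *canonical* if $w(\theta)=\theta$. It is *regular* if

- $m=k$;
- $1,w_1,\dots,w_k$ are linearly independent on $\Theta$;
- $f_1,\dots,f_k$, together with $1$ in case (a), are linearly independent on $\mathbb S$.

The *escort* of a density $p$ with $\int p^\alpha<\infty$ is $p^{(\alpha)}=p^\alpha/\int p^\alpha$. The means of a function $g$ under $p_\theta$, $p_n$, $p_\theta^{(\alpha)}$ and $\widetilde p_n^{(\alpha)}$ are written $\mathbb E_\theta[g]$, $\bar g$, $\mathbb E_{\theta^{(\alpha)}}[g]$ and $\bar g^{(\alpha)}$, respectively. The symbol $\partial_r$ denotes the derivative in the $r$-th coordinate of the parameter.

## III. Projection theorems for the three families

As in [7], the means that occur in a statement are assumed to exist. Thus, at the point $\theta$ considered, $f$ is integrable under $p_\theta$ in part (a) below, and both $f$ and $h$ are in part (b). In part (c), the two escorts exist and $f,h$ are integrable under each.

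**Theorem 2.** *Let $\theta\in\Theta$.*

*(a) For a $\mathbb B^{(\alpha)}$-family, $\theta$ solves (1) if and only if*
$$\partial_rw(\theta)^\top\mathbb E_\theta[f]=\partial_rw(\theta)^\top\bar f,\qquad r=1,\dots,k.\tag{4}$$

*(b) For an $\mathbb M^{(\alpha)}$-family, $\theta$ solves (2) if and only if*
$$\frac{\partial_rw(\theta)^\top\mathbb E_\theta[f]}{\mathbb E_\theta[h+w(\theta)^\top f]}=\frac{\partial_rw(\theta)^\top\bar f}{\bar h+w(\theta)^\top\bar f},\qquad r=1,\dots,k.\tag{5}$$

*(c) For an $\mathscr E^{(\alpha)}$-family, $\theta$ solves (3) if and only if*
$$\frac{\partial_rw(\theta)^\top\mathbb E_{\theta^{(\alpha)}}[f]}{\mathbb E_{\theta^{(\alpha)}}[h+w(\theta)^\top f]}=\frac{\partial_rw(\theta)^\top\bar f^{(\alpha)}}{\bar h^{(\alpha)}+w(\theta)^\top\bar f^{(\alpha)}},\qquad r=1,\dots,k.\tag{6}$$

*Proof.* Set
$$(\gamma,P,Q)=\begin{cases}(\alpha-1,\ p_\theta,\ p_n)&\text{in (a) and (b)},\\ (1-\alpha,\ p_\theta^{(\alpha)},\ \widetilde p_n^{(\alpha)})&\text{in (c)},\end{cases}\tag{7}$$
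and write $P[g]$ and $Q[g]$ for the means of $g$. Keep $P$ and $Q$ fixed, and let a second parameter $\eta$ range over $\Theta$.

By Definition 1, $p_\eta^\gamma$ equals $u_\eta+F(\eta)$ in (a) and $Z(\eta)^\gamma u_\eta$ in (b) and (c). An additive constant cancels from a difference of means, and a multiplicative one from a ratio. Hence
$$P[p_\eta^\gamma-h]-Q[p_\eta^\gamma-h]=w(\eta)^\top\big(P[f]-Q[f]\big)\qquad\text{in (a)},\tag{8}$$
$$\ln\frac{P[p_\eta^\gamma]}{Q[p_\eta^\gamma]}=\ln\frac{P[u_\eta]}{Q[u_\eta]}\qquad\text{in (b) and (c)}.\tag{9}$$

Apply $\partial_r$ at $\eta=\theta$. The derivative passes inside the means by linearity, since each integrand is a finite linear combination of fixed integrable functions with differentiable coefficients. Writing $s_r=\partial_r\ln p_\theta$, we get, respectively,
$$\gamma\big(P[p_\theta^\gamma s_r]-Q[p_\theta^\gamma s_r]\big)=\partial_rw(\theta)^\top\big(P[f]-Q[f]\big),\tag{10}$$
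$$\gamma\left(\frac{P[p_\theta^\gamma s_r]}{P[p_\theta^\gamma]}-\frac{Q[p_\theta^\gamma s_r]}{Q[p_\theta^\gamma]}\right)=\partial_rw(\theta)^\top\left(\frac{P[f]}{P[u_\theta]}-\frac{Q[f]}{Q[u_\theta]}\right).\tag{11}$$

Equations (4)–(6) say that the right sides vanish, and equations (1) and (2) say that the left sides vanish. This proves (a) and (b).

In (c), equation (3) says that $Q[p_\theta^\gamma s_r]=0$ for all $r$, so it remains to see that $P[p_\theta^\gamma s_r]=0$. The function $\eta\mapsto P[p_\eta^\gamma]$ is a constant multiple of $\mathbb E_\theta[(p_\eta/p_\theta)^\gamma]$. Since $\mathbb E_\theta[p_\eta/p_\theta]=1$ and $t^\gamma$ is concave or convex on $(0,\infty)$, Jensen's inequality shows that this function has an extremum at $\eta=\theta$. Its partial derivative there, $\gamma P[p_\theta^\gamma s_r]$, is therefore zero. ∎

**Remark 1.** In (c) we have $P[p_\theta^\gamma s_r]=\int\partial_rp_\theta\big/\int p_\theta^\alpha$. Its vanishing is exactly the extra hypothesis of [7, Theorem 10(c)]. The theorem as stated there thus follows from (10) and (11) alone, and Jensen's inequality serves only to remove that hypothesis.

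The Jensen step is the standard fact that a divergence is smallest on the diagonal. It is used in the same way in [9, Propositions 1 and 2], following [14], to identify the escort mean as a generalized subgradient of the log-normalizer.

We next recover the canonical equations of [6], [12], [13].

**Corollary 3.** *In the setting of Theorem 2, suppose that the Jacobian of $w$ at $\theta$ has rank $m$. Let $P$ and $Q$ be as in (7). Then (4) is equivalent to*
$$\mathbb E_\theta[f]=\bar f.\tag{12}$$
*Each of (5) and (6) is equivalent to the existence of a constant $\lambda$, necessarily positive, such that*
$$P[f]=\lambda Q[f]\quad\text{and}\quad P[h]=\lambda Q[h].\tag{13}$$
*When $Q[h]\ne0$, condition (13) reads $P[f]/P[h]=Q[f]/Q[h]$.*

*Proof.* The vectors $\partial_rw(\theta)$ span $\mathbb R^m$. So (4) is equivalent to (12), and each of (5) and (6) is equivalent to $P[f]=\lambda Q[f]$ with $\lambda=P[u_\theta]/Q[u_\theta]>0$. In other words, for some $\lambda$ the functional $P-\lambda Q$ vanishes on $f$ and $u_\theta$. Since $u_\theta=h+w(\theta)^\top f$, this is the same as its vanishing on $f$ and $h$. ∎

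Canonical families satisfy the rank condition everywhere. In [7, Corollary 11] the canonical equations are asserted for all regular families, on the ground that regularity makes the Jacobian non-singular. However, linear independence of functions does not give linear independence of their gradients at a given point. The conclusion itself can fail, even at the unique minimizer of the divergence.

**Example 1.** Take $\alpha=2$, $\mathbb S=\{-1,1\}$, $\Theta=(-1,1)$ and
$$p_\theta(x)=\frac{1+\theta^2x}{2}=\frac{1-\theta^4}{4}\left(\frac{1-\theta^2x}{2}\right)^{-1}.$$
Let $h=1/2$ and $w(\theta)=\theta^2$. The first expression shows that this is a regular $\mathbb B^{(2)}$-family and a regular $\mathbb M^{(2)}$-family, with $f(x)=x/2$. The second shows that it is a regular $\mathscr E^{(2)}$-family, with $f(x)=-x/2$.

For the sample $(-1,-1,1)$, and with $t=\theta^2$,
$$B_2(p_n,p_\theta)=\frac{(t+\frac13)^2}{2},\qquad \mathscr I_2(p_n,p_\theta)=\ln\frac{10(1+t^2)}{(3-t)^2},\qquad D_2(p_n,p_\theta)=\frac{(t+\frac13)^2}{1-t^2}.$$
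All three increase strictly in $t\in[0,1)$, so $\theta=0$ is the unique minimizer of each. It also solves (1)–(3), because the score vanishes there.

At this point $P[f]=0$, whereas $Q[f]=-1/6$ in cases (a) and (b), and $Q[f]=3/10$ in case (c). Hence (12) and (13) fail. Theorem 2 is unaffected, since $w'(0)=0$.

## IV. Applications: Student and Cauchy distributions

The estimators in [7, Theorems 14 and 15] were derived from regularity. We check that the rank condition holds for these models, so those formulas remain valid. The Jones et al. estimator for Student distributions goes back to [5].

Fix $\nu>2$, and put $\alpha=1-2/(\nu+d)$ and $\beta=1/\alpha$. For $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, the Student density on $\mathbb R^d$ is
$$p_\theta(x)=N\,|\Sigma|^{-1/2}\Big[1+\tfrac1\nu(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big]^{1/(\alpha-1)},$$
where $N$ depends only on $\nu$ and $d$. It has mean $\mu$ and covariance $\nu\Sigma/(\nu-2)$. The Cauchy densities, in the terminology of [7], are $q_\theta=p_\theta^{(\alpha)}$. They satisfy $q_\theta^{(\beta)}=p_\theta$.

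**Corollary 4.** *For Basu et al. or Jones et al. estimation of order $\alpha$ on $\{p_\theta\}$, let $Q=p_n$. For generalized Hellinger estimation of order $\beta$ on $\{q_\theta\}$, let $Q=\widetilde p_n^{(\beta)}$. If $Q$ has a finite, positive definite covariance matrix, then the estimating equation has the unique solution*
$$\widehat\mu=Q[X],\qquad\widehat\Sigma=\frac{\nu-2}{\nu}\operatorname{Cov}_Q(X).$$

*Proof.* Let $h=1$, and let $f$ list the monomials $x_i$ and $x_ix_j$ with $i\le j$, so that $m=k=d(d+3)/2$. Expanding the quadratic form shows that $\{p_\theta\}$ is both a $\mathbb B^{(\alpha)}$-family and an $\mathbb M^{(\alpha)}$-family, and that $\{q_\theta\}$ is an $\mathscr E^{(\beta)}$-family. In each case
$$w(\theta)^\top f(x)=x^\top Ax-2(A\mu)^\top x,\qquad A=c\,\Sigma^{-1},$$
where
$$c=\begin{cases}\nu^{-1}N^{\alpha-1}|\Sigma|^{1/(\nu+d)}&\text{for }\mathbb B^{(\alpha)},\\ (\nu+\mu^\top\Sigma^{-1}\mu)^{-1}&\text{for }\mathbb M^{(\alpha)}\text{ and }\mathscr E^{(\beta)}.\end{cases}$$

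The vector $w(\theta)$ determines $A$ and $A\mu$ linearly, and hence determines $\mu$ smoothly. In the first case $c$ is a constant multiple of $|A|^{-1/\nu}$, and in the second $c=(1-\mu^\top A\mu)/\nu$. So $\Sigma=cA^{-1}$ is also a smooth function of $w(\theta)$. Thus $w$ has a smooth left inverse, and its Jacobian is non-singular by the chain rule.

Corollary 3 now applies, with $\lambda=1$ in (13) because $h=1$. In all three problems $P=p_\theta$. The estimating equation therefore says that $p_\theta$ and $Q$ have the same first and second moments, which gives the stated formulas. ∎

## V. Summary and concluding remarks

The three projection theorems are the derivatives of the identities (8) and (9). For (1) and (2) the calculations of [6], [7] were already short, and in them too the normalizing factor cancels, after the density has been differentiated. Here it is cancelled first, so its derivative never enters a formula.

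The main saving concerns (3). Identity (9) holds for any two probability measures under which $h$ and $f$ are integrable, so the Hellinger case requires only a different choice in (7). The bijection between families, the score of the escort family and the equivalence of estimation problems are no longer needed. Nor do we need differentiability of $\theta\mapsto\int p_\theta^\alpha$, or the assumption that the score has mean zero.
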